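\documentclass[11pt,fleqn]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{o_{\PP}}
\newcommand{\Op}{O_{\PP}}
\newcommand{\cvl}{\overset{\mathcal L}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$}

\title{A short proof of Wilks' theorem for a nonlinear model\\ with missing responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear regression whose responses are missing at random is considered. Ciuperca (2010) obtained $\chi^2$ limits for its empirical likelihood (EL) statistics, on complete cases and on reconstituted data. A short, self-contained proof of these limits is given. One orthogonal projection yields an upper and a lower bound for the EL statistic, and the two bounds agree to second order. No Lagrange equation is solved and no convex hull condition is checked. For reconstituted data, the kernel estimator of the selection probability only has to be consistent, so that no rate, smoothness or undersmoothing is needed.

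\noindent\textit{keywords:} empirical likelihood; Wilks' theorem; nonlinear regression; missing at random; imputation.
\end{abstract}

\section{Introduction}

When some responses of a regression are not observed, one can either keep the complete cases or impute the missing values. In both situations, the empirical likelihood (EL) of \citet{Owen90} gives confidence regions once its statistic is known to be asymptotically $\chi^2$. For the model $Y=f(X,\beta)+\varepsilon$, this Wilks theorem is the main result of \citet{Ciu}, who extends the linear case of \citet{Xue}. It comes in three versions. Theorem 3.1 of that paper concerns complete cases, with the least squares (LS) or least absolute deviations (LAD) score. Theorems 4.1 and 4.2 concern the mean response and the parameter, on reconstituted data.

The classical proof, which \citet{Ciu} follows, needs four steps: show that the constraints are feasible, represent the optimal weights by a Lagrange multiplier, bound this multiplier, and expand its equation. \citet{HMV} assume feasibility and compare the maximum of the dual function with that of a quadratic function. \citet{PS} obtain deterministic error bounds from the exact multiplier, and \citet{SX} localise it around its linearisation. \citet{DGN} and \citet{Nam} work with the weights instead, for general divergences, and show that the cost of moving the mean is locally quadratic. The last paper, which uses least squares weights, is the closest to our argument. For reconstituted data, \citet{Ciu} also imports rates for a kernel estimator from \citet{Xue} and expands the inverse of this estimator term by term.

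In this paper the optimisation problem is not analysed at all. We project $(1,\dots,1)$ on the span of the coordinates of the scores and call the result $(u_1,\dots,u_n)$. The numbers $1-u_i$ give feasible weights, hence an upper bound for the statistic. The numbers $1+u_i$ give a lower bound. Both steps use only $\log x\le x-1$, and the complete-case theorem then follows from the central limit theorem and the law of large numbers. Each bound has a known origin. The weights are those of the Euclidean likelihood of \citet{Owen91}, and the lower bound is weak duality (see e.g.\ \citealp[Appendix A.13]{Gao}). The simplification, which we have not seen elsewhere, is to pair them at the same vector $u$.

The reconstituted responses have the augmented inverse probability form of \citet{RRZ}. It is known that, for this form, a $\sqrt n$-consistent regression fit makes rates for the selection probability unnecessary (see \citealp{Ken}). We exploit this by conditioning on the covariates and the missingness indicators, as is done for balancing weights by \citet{AIW}. The two consistency results that remain are proved by the methods of \citet{Dev} and \citet{Wald}. No result on EL, kernel regression or nonlinear least squares is used without proof.

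Section 2 gives the model and the assumptions. Section 3 treats the complete cases and Section 4 the reconstituted data. The three theorems keep the numbers they have in \citet{Ciu}; the limit laws of point estimators in that paper are neither used nor reproved. All proofs are in Section 5.

\section{Model and notations}

Let $(X_i,\varepsilon_i,\delta_i)$, $1\le i\le n$, be independent copies of $(X,\varepsilon,\delta)$, and let
\[
Y_i=f(X_i,\beta^0)+\varepsilon_i .
\]
The covariate $X$ lies in a compact set $\Upsilon\subset\R^p$, and $\beta^0$ in a compact set $\Gamma\subset\R^d$. The error has a continuous distribution; we only use $\PP[\varepsilon=0]=0$. The response $Y_i$ is observed if $\delta_i=1$ and missing if $\delta_i=0$. It is missing at random:
\[
\PP[\delta=1\mid X,Y]=\pi(X)>0 .
\]
Thus $\delta$ and $\varepsilon$ are independent given $X$. The model is identifiable: $f(X,\beta)=f(X,\beta^0)$ a.s.\ only for $\beta=\beta^0$.

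The gradient and Hessian of $f$ in $\beta$ are $\dot f$ and $\ddot f$. We write $f_i,\dot f_i,\ddot f_i$ for the values at $(X_i,\beta^0)$, and put
\[
A=\E[\delta_1\dot f_1\dot f_1^t],\qquad B=\E[\delta_1\varepsilon_1^2\dot f_1\dot f_1^t].
\]
The assumptions are labelled as in \citet{Ciu}, whose tail condition (H3) is not needed.

\medskip\noindent
\textbf{(H1)} $\E[\varepsilon\mid X]=0$, $\E[\varepsilon^2\mid X]<\infty$, and $B$ is finite.\\
\textbf{(H1bis)} $\E[\operatorname{sign}(\varepsilon)\mid X]=0$.\\
\textbf{(H2)} $f(x,\beta)$ is continuous in $x$ and twice differentiable in $\beta$.\\
\textbf{(H4)} $\dot f$ and $\ddot f$ are bounded for $x\in\Upsilon$ and $\beta$ in a ball centred at $\beta^0$.\\
\textbf{(HA)} $A$ is positive definite.

\medskip\noindent
The finiteness of $B$ is implicit in that paper, where $B$ is the covariance of a normal limit.

For a family $z=(z_1,\dots,z_n)$ of vectors of $\R^k$, $n\ge2$, the EL statistic is
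\[
L(z)=-2\sup\Big\{\sum_{i=1}^n\log(np_i);\ \ p_i>0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_iz_i=0\Big\},
\]
with $L(z)=+\infty$ if no weights are feasible. Its quadratic approximation is
\[
Q(z)=s^tS^{-1}s,\qquad s=\sum_{i=1}^nz_i,\qquad S=\sum_{i=1}^nz_iz_i^t,
\]
with $Q(z)=0$ if $S$ is singular.

\section{Asymptotic properties on complete data}

The following deterministic lemma is the only place where the definition of $L$ enters the proof of the theorems.

\begin{lemma}\label{Lsand}
Suppose that $S$ is invertible, and put $u_i=z_i^tS^{-1}s$. If $m=\max_i|u_i|\le1/2$, then
\begin{equation}\label{sand}
2\sum_{i=1}^n\log(1+u_i)\ \le\ L(z)\ \le\ -2\sum_{i=1}^n\log(1-u_i)-2Q(z).
\end{equation}
Consequently, $|L(z)-Q(z)|\le 2m\,Q(z)$.
\end{lemma}

Its probabilistic consequence allows a perturbation of the scores, of the kind used for estimated constraints by \citet{PS}.

\begin{lemma}\label{Lwilks}
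Let $\xi_1,\xi_2,\dots$ be i.i.d.\ centred vectors of $\R^k$ with a finite, positive definite covariance matrix. Let $z_i=\xi_i+r_{n,i}$, where the $r_{n,i}$ are any random vectors such that
\[
\sum_{i=1}^nr_{n,i}=\op(n^{1/2}),\qquad \sum_{i=1}^n\|r_{n,i}\|^2=\op(n).
\]
Then $Q(z)\cvl\chi^2(k)$ and $L(z)=Q(z)+\op(1)$.
\end{lemma}

At the true parameter, the complete-case scores are
\[
g_{i,LS}=\delta_i\varepsilon_i\dot f_i,\qquad g_{i,LAD}=\delta_i\operatorname{sign}(\varepsilon_i)\dot f_i .
\]
Let $l_n(\beta^0)$ and $l_n^*(\beta^0)$ be the values of $L$ and $Q$ on either family.

\begin{theorem}\label{T1}
Assume (H2), (H4), (HA), with (H1) for LS or (H1bis) for LAD. Then $l_n(\beta^0)\cvl\chi^2(d)$ and $l_n^*(\beta^0)\cvl\chi^2(d)$.
\end{theorem}

\section{Case of LS estimator with reconstituted responses}

Let $\hat\beta_n$ be a measurable minimiser over $\Gamma$ of $\sum_i\delta_i[Y_i-f(X_i,\beta)]^2$. For a kernel $K$ on $\R^p$ and a bandwidth $h=h_n$, put
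\[
\hat\pi(x)=\frac{\sum_{j=1}^n\delta_jK((X_j-x)/h)}{\max\{1,\sum_{j=1}^nK((X_j-x)/h)\}},\qquad w_i=\frac{\delta_i}{\hat\pi(X_i)},
\]
with $w_i=0$ if $\delta_i=0$. The reconstituted responses are
\[
Y_{n,i}=w_iY_i+(1-w_i)f(X_i,\hat\beta_n).
\]
In the lemmas and theorems of this section we assume (H1), (H2), (H4), (HA) and:

\medskip\noindent
\textbf{(H5$'$)} $h\to0$ and $nh^p\to\infty$.\\
\textbf{(H6)} $C_1\mathbf 1_{\|u\|\le\rho}\le K(u)\le C_2\mathbf 1_{\|u\|\le\rho}$ for some $C_1,C_2,\rho>0$.\\
\textbf{(H7$'$)} $\pi_*=\inf_\Upsilon\pi>0$ and $\E[\varepsilon^2]<\infty$.

\medskip
These conditions are weaker than those used in \citet{Ciu}. There the dimension of the argument of $K$ is also denoted by $d$, and (H5) requires $nh^{2d}M_n^{-2d}\to\infty$, with $M_n\to\infty$, and $nh^{4\max(2,d-1)}\to0$. This implies (H5$'$). The limit variance in Lemma 4.1 of that paper contains $\E[\varepsilon^2/\pi(X)]$, so $\E[\varepsilon^2]$ is taken to be finite. Finally, its condition (H7), that $\pi$ has bounded derivatives almost everywhere, is used there as a Lipschitz condition. A positive Lipschitz function on the compact set $\Upsilon$ has $\pi_*>0$. Remark \ref{R} shows that some such reading is necessary, including for Theorem 4.1, whose original statement does not list (H7).

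Put $v_i=\delta_i/\pi(X_i)$ and $\Delta_i=w_i-v_i$. We need one fact on each of the two estimators.

\begin{lemma}\label{Lker}
$\E[\Delta_1^2(1+\varepsilon_1^2)]\to0$.
\end{lemma}

\begin{lemma}\label{Lls}
$\hat\beta_n-\beta^0=\Op(n^{-1/2})$.
\end{lemma}

Together they allow us to replace $Y_{n,i}$ by the i.i.d.\ variables $f_i+v_i\varepsilon_i$.

\begin{lemma}\label{Lrep}
Let $e_i=Y_{n,i}-f_i-v_i\varepsilon_i$. Then $\sum_ie_i^2=\op(n)$, and $\sum_ia(X_i)e_i=\op(n^{1/2})$ for every bounded measurable function $a$.
\end{lemma}

Both theorems are now cases of Lemma \ref{Lwilks}.

\begin{theorem}\label{T2}
Let $\theta^0=\E[Y]$, and let $l_{n,Y}(\theta^0)$ be the value of $L$ on the family $(Y_{n,i}-\theta^0)_i$. Then $l_{n,Y}(\theta^0)\cvl\chi^2(1)$.
\end{theorem}

\begin{theorem}\label{T3}
Let $\hat l_n(\beta^0)$ and $\hat l_n^*(\beta^0)$ be the values of $L$ and $Q$ on the family $((Y_{n,i}-f_i)\dot f_i)_i$. Then $\hat l_n(\beta^0)\cvl\chi^2(d)$ and $\hat l_n^*(\beta^0)\cvl\chi^2(d)$.
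\end{theorem}

\begin{remark}\label{R}
If $\pi_*>0$ is dropped, Theorems \ref{T2} and \ref{T3} can fail, even when $\pi$ is positive everywhere and locally constant almost everywhere, $\E[\varepsilon^2/\pi(X)]<\infty$, and the original condition (H5) holds.
\end{remark}

\section{Appendix: proofs}

Below, $C$ is a constant that depends neither on $n$ nor on $x$ and may change from line to line.

\pf{Lemma \ref{Lsand}}
Write $L=L(z)$ and $Q=Q(z)$. The definition of $u_i$ gives
\begin{equation}\label{proj}
\sum_i(1-u_i)z_i=s-SS^{-1}s=0,\qquad \sum_iu_i=\sum_iu_i^2=Q.
\end{equation}
\textit{Lower bound.} All feasible weights satisfy $\sum_ip_iu_i=0$. Since $\log x\le x-1$,
\begin{equation}\label{weak}
\sum_i\log(np_i)+\sum_i\log(1+u_i)\le\sum_i\big[np_i(1+u_i)-1\big]=0 .
\end{equation}
\textit{Upper bound.} By (\ref{proj}), the weights $p_i=(1-u_i)/(n-Q)$ are feasible. Hence
\[
L\le-2\sum_i\log(1-u_i)+2n\log(1-Q/n)\le-2\sum_i\log(1-u_i)-2Q .
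\]
Finally, $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$. By (\ref{proj}), both ends of (\ref{sand}) therefore differ from $Q$ by at most $2\sum_i|u_i|^3\le2mQ$.
\fin

\pf{Lemma \ref{Lwilks}}
Let $V$ be the covariance of $\xi_1$. By the central limit theorem, $n^{-1/2}s\cvl\mathcal N_k(0,V)$. By the law of large numbers, and the Cauchy--Schwarz inequality for the terms containing $r_{n,i}$, we have $S/n\to V$ in probability. Thus $Q(z)\cvl\chi^2(k)$ and $S^{-1}s=\Op(n^{-1/2})$. For every $\eta>0$,
\[
\PP\big[\max_i\|\xi_i\|>\eta\sqrt n\big]\le\eta^{-2}\,\E\big[\|\xi_1\|^2\mathbf 1_{\|\xi_1\|>\eta\sqrt n}\big]\to0,
\]
and also $\max_i\|r_{n,i}\|^2\le\sum_i\|r_{n,i}\|^2=\op(n)$. So $m\le\|S^{-1}s\|\max_i\|z_i\|=\op(1)$, and Lemma \ref{Lsand} applies with probability tending to one.
\fin

\pf{Theorem \ref{T1}}
The scores are i.i.d., and they are centred because $\delta$ and $\varepsilon$ are independent given $X$. As $\varepsilon\ne0$ a.s., their covariance is $A$ for LAD. For LS it is $B$. If $c^tBc=0$, then $\delta_1c^t\dot f_1=0$ a.s., so $c^tAc=0$ and $c=0$. Apply Lemma \ref{Lwilks} with $r_{n,i}=0$.
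\fin

\pf{Lemma \ref{Lker}}
Let $\mu$ be the law of $X$. For fixed $x$, put
\[
K_j=K\Big(\frac{X_j-x}h\Big),\quad T=\sum_{j=2}^nK_j,\quad N=\sum_{j=2}^n\delta_jK_j,\quad w(x)=\frac{\max\{1,K(0)+T\}}{K(0)+N}.
\]
Conditioning on the first observation gives
\[
\E[\Delta_1^2(1+\varepsilon_1^2)]=\E[\delta_1(1+\varepsilon_1^2)\varphi_n(X_1)],\qquad \varphi_n(x)=\E\big[(w(x)-1/\pi(x))^2\big].
\]
We show that (a) $\E[w(x)^4]\le C$, and (b) $w(x)\to1/\pi(x)$ in probability for $\mu$-almost every $x$. Then $\varphi_n$ is uniformly bounded and, by uniform integrability, tends to zero $\mu$-a.e. The lemma follows by dominated convergence.

(a) We have $w(x)\le C(1+T)/(1+N)$. This is at most $C$ if $N\ge\pi_*T/2$, and always at most $C(1+T)$. Given the covariates, $N$ has mean at least $\pi_*T$ and is a sum of independent terms with values in $[0,K_j]$, where $\sum_jK_j^2\le C_2T$. By Hoeffding's inequality, the event $N<\pi_*T/2$ has conditional probability at most $e^{-cT}$, with $c=\pi_*^2/(2C_2)$. Hence $\E[w(x)^4]\le C+C\sup_{y\ge0}(1+y)^4e^{-cy}$.

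(b) Let $U_r$ be the closed ball of centre $x$ and radius $r$. The Lebesgue--Besicovitch differentiation theorem \citep[Sections 1.6 and 1.7]{EG} states that, for $\mu$-almost every $x$, as $r\to0$,
\[
r^p=O(\mu(U_r)),\qquad \int_{U_r}|\pi-\pi(x)|\,d\mu=o(\mu(U_r)).
\]
For such an $x$, (H5$'$) and (H6) give
\[
\E T\ge C_1(n-1)\mu(U_{\rho h})\to\infty,\qquad
\Big|\frac{\E N}{\E T}-\pi(x)\Big|\le\frac{C_2\int_{U_{\rho h}}|\pi-\pi(x)|\,d\mu}{C_1\,\mu(U_{\rho h})}\to0 .
\]
The variances of $T$ and $N$ are at most $C_2\E T$. So $T/\E T\to1$ and $N/\E T\to\pi(x)$ in probability, which proves (b).
\fin

\pf{Lemma \ref{Lls}}
The loss $q_i(\beta)=\delta_i[Y_i-f(X_i,\beta)]^2$ is nonnegative and continuous in $\beta$. For $\beta\ne\beta^0$,
\[
\E q_1(\beta)-\E q_1(\beta^0)=\E\big[\pi(X)(f(X,\beta)-f(X,\beta^0))^2\big]>0 .
\]
By monotone convergence, $\beta$ has a neighbourhood $U$ in $\Gamma$ with $\E[\inf_Uq_1]>\E q_1(\beta^0)$. For each $\eta>0$, finitely many of these neighbourhoods cover $\{\beta\in\Gamma;\ \|\beta-\beta^0\|\ge\eta\}$. By the law of large numbers, the probability that one of them contains $\hat\beta_n$ tends to zero. Thus $\hat b=\hat\beta_n-\beta^0=\op(1)$.

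Next put $H_i=\delta_i(\dot f_i\dot f_i^t-\varepsilon_i\ddot f_i)$, which has mean $A$, and define $R_i$ by
\[
q_i(\beta^0+b)-q_i(\beta^0)=-2b^tg_{i,LS}+b^tH_ib+R_i(b).
\]
As $\eta\to0$, the variable $\sup_{0<\|b\|\le\eta}|R_1(b)|/\|b\|^2$ tends to zero by (H2), and it is at most $C(1+|\varepsilon_1|)$ by (H4). Fix $\eta$ such that its mean is less than $\alpha/2$, where $\alpha>0$ is the smallest eigenvalue of $A$. By the law of large numbers, with probability tending to one,
\[
0\ge\frac1n\sum_i\big[q_i(\hat\beta_n)-q_i(\beta^0)\big]\ge-2\|\hat b\|\,\Big\|\frac1n\sum_ig_{i,LS}\Big\|+\frac\alpha2\|\hat b\|^2 .
\]
Since $n^{-1}\sum_ig_{i,LS}=\Op(n^{-1/2})$, the lemma follows.
\fin

\pf{Lemma \ref{Lrep}}
With $D_i=f(X_i,\hat\beta_n)-f_i$, we have
\begin{equation}\label{dec}
e_i=\Delta_i\varepsilon_i+(1-v_i)D_i-\Delta_iD_i .
\end{equation}
The pairs $(\Delta_i,\varepsilon_i)$ are identically distributed, so $\sum_i\Delta_i^2(1+\varepsilon_i^2)=\op(n)$ by Lemma \ref{Lker}. By Lemma \ref{Lls} and (H4),
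\[
\max_i|D_i|=\Op(n^{-1/2}),\qquad \max_i|D_i-\hat b^t\dot f_i|=\Op(n^{-1}).
\]
As $0\le v_i\le1/\pi_*$, it follows that $\sum_ie_i^2=\op(n)$.

Now put $a_i=a(X_i)$ and take the three terms of (\ref{dec}) in turn. Given all the $(X_j,\delta_j)$, the $a_i\Delta_i$ are fixed, while the $\varepsilon_i$ are independent and centred. Therefore
\[
\E\Big[\Big(\sum_ia_i\Delta_i\varepsilon_i\Big)^2\Big]=n\,\E[a_1^2\Delta_1^2\varepsilon_1^2]=o(n).
\]
The vectors $a_i(1-v_i)\dot f_i$ are i.i.d., bounded and centred, so
\[
\sum_ia_i(1-v_i)D_i=\hat b^t\sum_ia_i(1-v_i)\dot f_i+\Op(1)=\Op(1).
\]
Finally, $|\sum_ia_i\Delta_iD_i|\le C(\sum_i\Delta_i^2)^{1/2}(\sum_iD_i^2)^{1/2}=\op(n^{1/2})$.
\fin

\pf{Theorems \ref{T2} and \ref{T3}}
For Theorem \ref{T2}, take $\xi_i=f_i+v_i\varepsilon_i-\theta^0$ and $r_{n,i}=e_i$. The $\xi_i$ are centred, with variance $\operatorname{Var}[f_1]+\E[\varepsilon^2/\pi(X)]$. This is positive, and it is finite by (H7$'$) and because $f(\cdot,\beta^0)$ is continuous on a compact set.

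For Theorem \ref{T3}, take $\xi_i=v_i\varepsilon_i\dot f_i=g_{i,LS}/\pi(X_i)$ and $r_{n,i}=e_i\dot f_i$. The $\xi_i$ are centred, and their covariance lies between the positive definite matrices $B$ and $\pi_*^{-2}B$.

In both cases Lemma \ref{Lrep}, with $a=1$ or with $a$ a coordinate of $\dot f(\cdot,\beta^0)$, gives the conditions of Lemma \ref{Lwilks}.
\fin

\pf{Remark \ref{R}}
This example plays no part in the proofs above. Take $p=d=1$, $X$ uniform on $[0,1]$, $f(x,\beta)=\beta$, $\Gamma=[-1,1]$, $\beta^0=0$, $K=\mathbf 1_{[-1,1]}$ and $h_n=n^{-1/6}$. Then (H5) holds with $M_n=\log n$, and both EL statistics equal $L((Y_{n,i})_i)$, where $Y_{n,i}=\hat\beta_n+w_i(\varepsilon_i-\hat\beta_n)$.

For $k\ge2$, let $n_k=2^{10^k}$ and $I_k=[h_{n_k},4h_{n_k}]$. Let $J_k$ be the interval of length $1/n_k$ with the same centre as $I_k$. Put $\pi=1/n_k$ on each $I_k\setminus J_k$ and $\pi=1$ elsewhere. Put $\sigma=n_k^{1/3}$ on each $J_k$ and $\sigma=\sqrt\pi$ elsewhere. Let $\varepsilon=\sigma(X)Z$, with $Z$ uniform on $[-1,1]$ and independent of $(X,\delta)$. Then $\E[\varepsilon^2/\pi(X)]\le1+\sum_kn_k^{-1/3}<\infty$.

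For $n=n_k\to\infty$, the following events hold together with probability tending to $1/(2e)$:
\begin{itemize}
\item exactly one covariate $X_j$ lies in $J_k$, and $|Z_j|\ge1/2$;
\item at least $nh/2$ covariates lie within distance $h$ of $X_j$;
\item no response is observed on $I_k\setminus J_k$, and no covariate lies in $\bigcup_{l>k}J_l$.
\end{itemize}
In that case $w_j\ge nh/2$, so $|Y_{n,j}|\ge n^{7/6}/5$ for large $k$, while $|\varepsilon_i|\le n^{1/30}$ for $i\ne j$.

Cut the line into cells of length $h$. If $\delta_i=1$, then $w_i$ is at most the number of covariates in the cell of $X_i$ and its two neighbours, divided by the number of complete cases in the cell of $X_i$. Hence $\sum_iw_i\le3n$, and so $\sum_{i\ne j}|Y_{n,i}|\le7n^{31/30}$.

Inequality (\ref{weak}) remains valid for $u_i=\operatorname{sign}(Y_{n,j})Y_{n,i}/(14n^{31/30})$, and $\prod_{i\ne j}(1+u_i)\ge1-\sum_{i\ne j}|u_i|\ge1/2$. It gives $L((Y_{n,i})_i)\ge2\log(n^{2/15}/140)$ on the above event. The statistics are therefore not bounded in probability.
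\fin

\begin{thebibliography}{99}\small

\bibitem[Athey et al.(2018)]{AIW}
Athey, S., Imbens, G.W., Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \textit{J. R. Stat. Soc. B} 80, 597--623.

\bibitem[Ciuperca(2010)]{Ciu}
Ciuperca, G. (2010). Random nonlinear model with missing responses. arXiv:1005.3162.

\bibitem[Devroye(1981)]{Dev}
Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. \textit{Ann. Statist.} 9, 1310--1319.

\bibitem[Duchi et al.(2016)]{DGN}
Duchi, J.C., Glynn, P.W., Namkoong, H. (2016). Statistics of robust optimization: a generalized empirical likelihood approach. arXiv:1610.03425.

\bibitem[Evans and Gariepy(1992)]{EG}
Evans, L.C., Gariepy, R.F. (1992). \textit{Measure Theory and Fine Properties of Functions}. CRC Press.

\bibitem[Gao et al.(2026)]{Gao}
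Gao, H., Hu, J., Liu, P., Zhou, W. (2026). Anytime-valid empirical likelihood inference from LLM annotations with adaptive human auditing. arXiv:2611.15197.

\bibitem[Hjort et al.(2009)]{HMV}
Hjort, N.L., McKeague, I.W., Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \textit{Ann. Statist.} 37, 1079--1111.

\bibitem[Kennedy(2015)]{Ken}
Kennedy, E.H. (2015). Semiparametric theory and empirical processes in causal inference. arXiv:1510.04740.

\bibitem[Namkoong(2026)]{Nam}
Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

\bibitem[Owen(1990)]{Owen90}
Owen, A.B. (1990). Empirical likelihood ratio confidence regions. \textit{Ann. Statist.} 18, 90--120.

\bibitem[Owen(1991)]{Owen91}
Owen, A.B. (1991). Empirical likelihood for linear models. \textit{Ann. Statist.} 19, 1725--1747.

\bibitem[Peng and Schick(2013)]{PS}
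Peng, H., Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. \textit{Bernoulli} 19, 954--981.

\bibitem[Robins et al.(1994)]{RRZ}
Robins, J.M., Rotnitzky, A., Zhao, L.P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{J. Amer. Statist. Assoc.} 89, 846--866.

\bibitem[Shen and Xu(2026)]{SX}
Shen, X., Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \textit{Ann. Math. Statist.} 20, 595--601.

\bibitem[Xue(2009)]{Xue}
Xue, L. (2009). Empirical likelihood for linear models with missing responses. \textit{J. Multivariate Anal.} 100, 1353--1366.

\end{thebibliography}
\end{document}
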